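\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\detp}{\operatorname{det}_+}

\begin{document}

\title{Local minimizers for the springback and other weakly convex penalties under Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under Gaussian measurements, the recovery error of a convex penalty is governed by two scalar equations. We prove that the same equations govern local minimizers of least squares with an arbitrary $\gamma$-weakly convex penalty, $\gamma<1$, which may be non-smooth and non-separable. The matrix and the noise are Gaussian, and the dimension is at most proportional to the number of measurements. The result covers simultaneously all local minimizers whose error is at most polynomially larger than the noise and whose ratio of in-sample to out-of-sample residual exceeds $\sqrt\gamma$ by a fixed margin. The threshold $\sqrt\gamma$ cannot be lowered. We then study the springback penalty when a Gaussian sensing matrix with well-conditioned covariance is observed with Gaussian noise of known level. This model is unbounded below when it is underdetermined. Nevertheless, for an $s$-sparse signal in $\R^n$, suitable parameters and $O(s\log(en/s))$ measurements, with high probability it has exactly one local minimizer in the whole space, and the difference-of-convex algorithm finds it at a linear rate. For isotropic matrices of proportional size, we also determine the asymptotic error of this minimizer.
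\end{abstract}

\textbf{Keywords.} signal recovery, weakly convex penalty, springback penalty, local minimizer, Kac--Rice formula, difference-of-convex algorithm

\section{Introduction}

A basic task in signal processing is to estimate $\bar x\in\R^n$ from measurements $b=A\bar x+e$, where $A\in\R^{m\times n}$ is a sensing matrix and $e$ is noise. A common approach is to minimize
\begin{equation}\label{equ:model}
F(x):=\tfrac12\|Ax-b\|^2+R(x),
\end{equation}
where the penalty $R$ expresses what is known about $\bar x$. The $\ell_1$ penalty is convex and well understood, but it shrinks large entries. Non-convex penalties such as SCAD \cite{FL} and the MCP \cite{Zhang} reduce this bias, at the cost of a less complete theory.

An, Wu and Yuan \cite{AWY} proposed weak convexity as the way to keep the merits of both kinds. A function $R$ is \emph{$\gamma$-weakly convex} if $R+\frac\gamma2\|\cdot\|^2$ is convex. Their example is the \emph{springback penalty}
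\[
\mathcal R^{\rm SPB}_\alpha(x)=\|x\|_1-\tfrac\alpha2\|x\|^2 .
\]
Two difficulties stand in the way of this program. First, if $m<n$, the springback penalty tends to $-\infty$ along the null space of $A$. Hence neither \eqref{equ:model} nor the constrained model of \cite{AWY} has a global minimizer, and a theory must deal with local ones. Second, error bounds with loose constants cannot tell which of two penalties is better. For convex penalties and Gaussian matrices the error is known exactly \cite{BM,Sto,TOH,CMW}, but the proofs rely on convexity.

We therefore ask how far the exact convex theory extends to local minimizers of weakly convex models. Let $A$ have independent $\mathcal N(0,1/m)$ entries, and let $e$ be independent of $A$ with law $\mathcal N(0,\sigma^2I/m)$. For $x\in\R^n$, put
\begin{equation}\label{equ:ratio}
\tau(x):=\sqrt{\sigma^2+\|x-\bar x\|^2},\qquad \kappa(x):=\frac{\|b-Ax\|}{\tau(x)} .
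\end{equation}
Here $\tau(x)$ is the root mean square residual of $x$ on a fresh copy of the data. We call $\kappa(x)$ the \emph{residual ratio}. A small ratio means that $x$ overfits. Our results, which hold with high probability, are as follows.

\begin{itemize}
\item Let $n=O(m)$, and let $R$ be any $\gamma$-weakly convex penalty. All local minimizers with $\kappa(x)\ge\sqrt\gamma+\epsilon$ and $\tau(x)\le m^{O(1)}\sigma$ obey the formulas of the convex theory (Theorem \ref{thm:main}). The threshold $\sqrt\gamma$ is sharp (Proposition \ref{prop:sharp}). The condition on $\kappa(x)$ is automatic on sets of small enough Gaussian width (Corollary \ref{cor:width}).
\item Suppose that a Gaussian matrix with well-conditioned covariance is observed with Gaussian noise of known level. With suitable parameters and $m\gtrsim s\log(en/s)$, the springback-penalized model has exactly one local minimizer in $\R^n$. The difference-of-convex algorithm (DCA) started at zero converges to it (Theorem \ref{thm:unique}). If the matrix is isotropic and $n=O(m)$, its error is given by the springback thresholding operator of \cite{AWY} (Theorem \ref{thm:exact}).
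\item In this noisy-matrix setting, with $n=O(m)$ and $\sigma\le\|\bar x\|$, every penalty that is nondecreasing along rays leaves a bias proportional to $\|\bar x\|$ (Proposition \ref{prop:monotone}). Thus the downward turn of the springback penalty serves a purpose.
\end{itemize}

Formulas of this kind for non-convex penalties have been predicted by statistical physics methods; see, e.g., \cite{SX,MRO}. The closest rigorous work that we know is \cite{VD}. It combines Gordon's inequality with message passing to describe global minimizers of separable non-convex models under a stability condition. Local minimizers of smooth non-convex objectives have been studied by the Kac--Rice formula in \cite{FMM,MBB,AMS,MS}, which leads to variational formulas for their expected number. We use the same first-moment idea. What is new is that, for an arbitrary weakly convex penalty, we bound the first moment by a probability in a Gaussian denoising problem, so that no variational problem remains. Parametrizing the data by an estimate and its subgradient was used for the Lasso in \cite{Zhou}.

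With a noisy matrix, the springback-penalized model is the corrected Lasso of Loh and Wainwright \cite{LW12}. Their guarantees \cite{LW12,LW15,LW17} concern points in an $\ell_1$ ball whose radius must be supplied. Convex alternatives were given in \cite{BRT,DZ}. The order of our error bound is essentially known from these works. To our knowledge, the uniqueness in the whole space and the exact error are new.

Section \ref{sec:pre} collects preliminaries. Section \ref{sec:general} treats general weakly convex penalties, and Section \ref{sec:spb} treats the springback penalty and its algorithm. Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $N$, let $\detp N=\det N$ if $N\succeq0$, and $\detp N=0$ otherwise. Put $\Lambda(a):=a-1-\log a\ge0$.

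A random matrix or vector is \emph{standard} if its entries are independent $\mathcal N(0,1/m)$. Throughout, $G\in\R^{m\times n}$ and $\xi\in\R^n$ are standard. The Gaussian width of a set $T$ is $w(T):=\sqrt m\,\E\sup_{x\in T}\langle\xi,x\rangle$, with $\xi$ taken in the ambient dimension of $T$. Probabilities of bad events may be read as outer probabilities.

\subsection{Proximal mappings and thresholding operators}
Let $R:\R^n\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and $\gamma$-weakly convex, with $0\le\gamma<1$. Put $\partial R(x):=\partial(R+\frac\gamma2\|\cdot\|^2)(x)-\gamma x$. For $\kappa>\gamma$, define
\[
\eta_\kappa(y):=\arg\min_x\Big\{R(x)+\frac\kappa2\|x-y\|^2\Big\}.
\]
Then $x=\eta_\kappa(y)$ if and only if $\kappa(y-x)\in\partial R(x)$. The map $\eta_\kappa$ is the gradient of a convex function and is $\frac{\kappa}{\kappa-\gamma}$-Lipschitz. Hence it is differentiable almost everywhere, with a symmetric Jacobian whose eigenvalues lie in $[0,\frac\kappa{\kappa-\gamma}]$.

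For $R=\lambda\mathcal R^{\rm SPB}_\alpha$ we have $\gamma=\lambda\alpha$, and $\eta_\kappa$ is the springback thresholding operator of \cite{AWY}:
\begin{equation}\label{equ:thr}
[\eta_\kappa(y)]_i=\operatorname{sgn}(y_i)\frac{(\kappa|y_i|-\lambda)_+}{\kappa-\gamma}.
\end{equation}

\subsection{Facts about Gaussian matrices}
We use Bernstein's inequality, the Hanson--Wright inequality and the following facts; see \cite{Ver} for background.
\begin{itemize}
\item[(G1)] A $1$-Lipschitz function of a standard vector deviates from its mean by more than $u$ with probability at most $2e^{-mu^2/2}$. If $\Prob(G\in\mathcal G)\ge\frac12$, then the Frobenius distance from $G$ to $\mathcal G$ exceeds $u$ with probability at most $e^{-mu^2/2}$.
\item[(G2)] (\cite{Gor,TOH}) If $T$ is compact, $\psi$ is continuous and $g\in\R^m$ is standard and independent of $\xi$, then
\[
\Prob\Big(\min_{x\in T}\{\|Gx\|+\psi(x)\}<u\Big)\le2\,\Prob\Big(\min_{x\in T}\{\|g\|\|x\|+\langle\xi,x\rangle+\psi(x)\}\le u\Big).
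\]
\item[(G3)] (\cite{Gor,LMPV}) If $T$ lies in the unit sphere, then $\sup_T|\|Gx\|-1|\le(w(T)+1+u)/\sqrt m$ with probability at least $1-2e^{-u^2/2}$. If $T$ lies in the unit ball and $u\ge1$, then $\sup_T|\|Gx\|-\|x\||\le C(w(T)+u)/\sqrt m$ with probability at least $1-2e^{-u^2}$, where $C$ is absolute.
\end{itemize}

\section{Weakly convex models for Gaussian measurements}\label{sec:general}

In this section, $A$ and $e/\sigma$ are standard and independent, $\sigma>0$, and $\bar x$ and $R$ are deterministic. We fix $\epsilon\in(0,1)$ and $L\ge1$, and assume $n\le Lm$. The constants $C,c>0$ depend only on $\epsilon$ and $L$, and may change from line to line. In the proofs we may assume that $m$ is large. With $K:=3+\sqrt{L+1}$, we have $\|[A,\,e/\sigma]\|\le K$ with probability at least $1-e^{-2m}$.

\subsection{Recovery guarantee for local minimizers}
For $\kappa>\gamma$ and $\tau>0$, consider the denoising problem
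\[
Y:=\bar x+\tau\xi,\qquad X:=\eta_\kappa(Y).
\]
The convex theory says that the minimizer of \eqref{equ:model} behaves like $X$, where $(\kappa,\tau)$ solves
\begin{equation}\label{equ:fixed}
\tau^2=\sigma^2+\E\|X-\bar x\|^2,\qquad (1-\kappa)\tau=\E\langle\xi,X\rangle .
\end{equation}
Expectations of functions of $(\xi,X,Y)$ are always taken over $\xi$ only. Stein's formula gives $\E\langle\xi,X\rangle=\frac\tau m\E\tr\nabla\eta_\kappa(Y)$.

\begin{theorem}[local minimizers of weakly convex models]\label{thm:main}
Let $R$ be proper, lower semicontinuous and $\gamma$-weakly convex. Let $\varphi:\R^{2n}\to\R$ be $1$-Lipschitz, and let $C(\log m/m)^{1/4}\le\delta\le1$. With probability at least $1-Ce^{-cm\delta^2}$, the following holds for every local minimizer $x$ of \eqref{equ:model} such that
\begin{equation}\label{equ:cond}
\kappa(x)\ge\sqrt\gamma+\epsilon\qquad\text{and}\qquad\tau(x)\le m^L\sigma .
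\end{equation}
With $(\kappa,\tau)=(\kappa(x),\tau(x))$ and $y:=x+A^\T(b-Ax)/\kappa$,
\begin{gather}
\Big|\tau-\big(\sigma^2+\E\|X-\bar x\|^2\big)^{1/2}\Big|\le\delta\tau,\qquad
\big|(1-\kappa)\tau-\E\langle\xi,X\rangle\big|\le\delta\tau,\label{equ:approx}\\
|\varphi(x,y)-\E\varphi(X,Y)|\le\delta\tau .\label{equ:law}
\end{gather}
\end{theorem}

Thus each such local minimizer approximately solves \eqref{equ:fixed}, and its debiased version $y$ looks like the signal plus white Gaussian noise. The theorem does not assert that such a minimizer exists, or that \eqref{equ:fixed} has only one solution. If the rows of $A$ have covariance $\Sigma/m$, it applies in the variable $\Sigma^{1/2}x$, provided that $R(x)+\frac\gamma2x^\T\Sigma x$ is convex.

The proof needs two lemmas. For $\kappa>\gamma$ and $0\preceq J\preceq(\kappa-\gamma)^{-1}I$, put
\begin{gather*}
N(M):=I+J^{1/2}(M^\T M-\kappa I)J^{1/2},\\
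D_\kappa(J):=\E\sup\{\detp N(M):\|M-G\|_F\le K+2\|G\|\}.
\end{gather*}
For a fixed $\kappa>\gamma$, we give a local minimizer $x$ with residual $r=b-Ax\ne0$ the \emph{coordinates}
\[
t=\|r\|/\kappa,\qquad z=(x-\bar x+A^\T r/\kappa)/t .
\]
Since $A^\T r\in\partial R(x)$, we have $x=\eta_\kappa(\bar x+tz)$. The following are regarded as functions of $(t,z)$:
\[
v=\eta_\kappa(\bar x+tz)-\bar x,\quad J=\frac{\nabla\eta_\kappa(\bar x+tz)}\kappa,\quad
\rho=\frac{\sqrt{\sigma^2+\|v\|^2}}t,\quad \Delta=\kappa+\frac{\langle z,v\rangle}t-\rho^2 .
\]

\begin{lemma}[comparison with denoising]\label{lem:compare}
Fix $\kappa>\gamma$ and a Borel set $S\subset(0,\infty)\times\R^n$. The probability that $\|A\|\le K$ and some local minimizer has coordinates in $S$ is at most
\begin{equation}\label{equ:compare}
\frac{\sqrt m}\sigma\int_0^\infty\E\Big[\mathbf 1_S\,\rho\,\exp\Big(\frac m2\Lambda(\rho^2)-\frac{mt^2\Delta^2}{2\sigma^2}-m\Lambda(\kappa)\Big)D_\kappa(J)\Big]\,dt,
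\end{equation}
where the integrand is evaluated at $z=\xi$.
\end{lemma}

\begin{proof}
For $u\in\R^n$, put $v(u)=\eta_\kappa(\bar x+u/\kappa)-\bar x$ and $h(u)=u-\kappa v(u)$. Then $\nabla v=J$. For a local minimizer $x$, put $B=\|r\|$ and $u=Bz$. We have
\begin{equation}\label{equ:kkt}
x=\bar x+v(u),\qquad A^\T r=h(u),\qquad e=r+Av(u).
\end{equation}

\emph{Second-order condition.} Let $\Phi$ be the convex conjugate of $R(\bar x+\cdot)+\frac\kappa2\|\cdot\|^2$. Then $\nabla\Phi(u)=v(u)$ and
\[
R(\bar x+v(u))=\langle u,v(u)\rangle-\tfrac\kappa2\|v(u)\|^2-\Phi(u).
\]
Suppose that $v$ is differentiable at $u$, and put $d=v(u+a)-v(u)=Ja+o(\|a\|)$. Expanding $\Phi$ to second order gives
\[
R(x+d)-R(x)=\langle h,d\rangle+\tfrac12a^\T(J-\kappa J^2)a+o(\|a\|^2).
\]
The quadratic loss changes by $-\langle h,d\rangle+\frac12\|Ad\|^2$. Hence $J^{1/2}N(A)J^{1/2}\succeq0$. Since $N(A)$ is the identity on $\ker J$, it follows that $N(A)\succeq0$.

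\emph{Change of variables.} Let the columns of $U(r)\in\R^{m\times(m-1)}$ be an orthonormal basis of $r^\perp$. We split $\R^m\setminus\{0\}$ into two half-spaces, near each of which $U$ can be chosen smooth, and add the two contributions. By \eqref{equ:kkt}, the data $(A,e)$ are the image of $(u,r,A')$, with $A'=U^\T A$, under the locally Lipschitz map
\[
\Gamma:\quad A=\frac{r\,h(u)^\T}{B^2}+U(r)A',\qquad e=r+Av(u).
\]
To find its Jacobian, regard $(u,r,A)$ as free variables and put $a=h(u)-A^\T r$ and $e=r+Av(u)$. The map $(u,r,A)\mapsto(a,e,A)$ has determinant
\[
\det\begin{pmatrix}I-\kappa J&-A^\T\\ AJ&I\end{pmatrix}=\det N(A).
\]
The map $(u,r,A)\mapsto(a,u,r,U^\T A)$ has determinant $\pm B^n$. Composing the first map with the inverse of the second preserves $a$, and gives $\Gamma$ on $\{a=0\}$. Therefore $|\det\nabla\Gamma|=B^{-n}|\det N(A)|$.

The parameters at which $v$ is not differentiable form a null set, and so does their image. Let $p$ be the density of the data. By the area formula \cite{EG}, the probability in question is at most
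\[
\int \mathbf 1_S\,\mathbf 1_{\{\|h\|\le KB\}}\,B^{-n}\detp N(A)\;p(A,e)\,du\,dr\,dA' .
\]

\emph{Integration.} We have
\[
\|A\|_F^2=\|h\|^2/B^2+\|A'\|_F^2,\qquad \|e\|^2=(B+\langle h,v\rangle/B)^2+\|A'v\|^2 .
\]
Write $\tau^2=\sigma^2+\|v\|^2$. The factor of $p$ that depends on $A'$ is $(\sigma/\tau)^{m-1}$ times the density of $G'(I-vv^\T/\tau^2)^{1/2}$, where $G'$ consists of the last $m-1$ rows of $G$. Let $M$ be this matrix with the row $h^\T/B$ added on top. Then $M^\T M=A^\T A$ and $\|M-G\|_F\le K+2\|G\|$. So the integral over $A'$ contributes at most $(\sigma/\tau)^{m-1}D_\kappa(J)$.

We now use polar coordinates for $r$, Stirling's bound $2(m/2)^{m/2}/(m/2-1)!\le\sqrt m\,e^{m/2}$, and the substitutions $u=Bz$ and $B=\kappa t$. Since $h/B=z-v/t$, completing the square gives
\[
\frac{\|h\|^2}{B^2}+\frac{(B+\langle h,v\rangle/B)^2}{\sigma^2}=\|z\|^2+2\kappa-\rho^2+\frac{t^2\Delta^2}{\sigma^2}.
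\]
The term $\|z\|^2$ yields the density of $\xi$. What remains is at most
\[
\frac{\sqrt m}\sigma\,\rho\Big(\frac\kappa\rho\Big)^m\exp\Big(\frac m2-m\kappa+\frac{m\rho^2}2-\frac{mt^2\Delta^2}{2\sigma^2}\Big)D_\kappa(J)\,dt,
\]
which is the integrand of \eqref{equ:compare}.
\end{proof}

The next lemma shows that the determinant is cancelled by the factor $e^{-m\Lambda(\kappa)}$, whatever the penalty is. This is where $\sqrt\gamma$ enters.

\begin{lemma}[determinant bound]\label{lem:det}
If $\kappa\ge\sqrt\gamma+\epsilon$ and $0\preceq J\preceq(\kappa-\gamma)^{-1}I$, then
\[
D_\kappa(J)\le\exp\big(m\Lambda(\kappa)+C\sqrt{m\log m}\big).
\]
\end{lemma}

\begin{proof}
By rotation invariance, we may take $J=\operatorname{diag}(j_1,\ldots,j_n)$. Note that $j_i\le1/\epsilon$. Put $\nu=\sqrt{\log m/m}$, $N=N(G)$ and $[l]=\{1,\ldots,l\}$, and let $g_i$ be the columns of $G$. Suppose first that $\kappa<1$. Put $T=1/\kappa-1$, and let $k\le n$ be the largest integer with $\sum_{i\le k}j_i\le mT$.

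\emph{Step 1: the leading block is positive definite.} Apply (G2) with $\psi(x)=-\|x\|$, and then (G1). With probability at least $0.9$, every unit vector $a$ supported on $[k]$ satisfies
\[
\|GJ^{1/2}a\|\ge p-\sqrt T-C/\sqrt m,\qquad p:=\|J^{1/2}a\| .
\]
Thus $a^\T Na\ge1-\kappa p^2+(p-\sqrt T)_+^2-C/\sqrt m$. Apart from its last term, the right-hand side is at least $\kappa$ if $p\le\sqrt T$. Otherwise it equals $\kappa^{-1}(1-p\sqrt{\kappa-\kappa^2})^2$, and
\[
p^2(\kappa-\kappa^2)\le\frac{\kappa-\kappa^2}{\kappa-\gamma}\le1-\epsilon^2 .
\]
Hence the principal submatrices satisfy $N_P\succeq cI$ for all $P\subset[k]$.

\emph{Step 2: its determinant.} We use the leave-one-out method. For $P\subset[k]$, put
\[
W_P=I-G_PJ_P^{1/2}N_P^{-1}J_P^{1/2}G_P^\T,\qquad w_l=\tfrac1m\tr W_{[l]}\le1 .
\]
If $\|G\|\le K$, then $\|W_P\|\le C$. For $i\notin P$, the Schur complement of $N_P$ in $N_{P\cup\{i\}}$ is $1+j_i(g_i^\T W_Pg_i-\kappa)$. Adding an index to $P$ changes $W_P$ by a matrix of rank at most one, and $g_i$ is independent of $W_P$. We apply the Hanson--Wright inequality and a union bound. With probability at least $1/2$, Step 1 holds, $\|G\|\le K$, and
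\begin{equation}\label{equ:HW}
q_{il}:=g_i^\T W_{[l]\setminus\{i\}}g_i=w_l+O(\nu)\qquad(0\le l\le k,\ 1\le i\le n).
\end{equation}
Fix such a $G$. The formula for the diagonal entries of $N_{[l]}^{-1}$ gives
\begin{equation}\label{equ:trace}
m(1-w_l)=\tr\big(N_{[l]}^{-1}(N_{[l]}-I+\kappa J_{[l]})\big)=\sum_{i\le l}\frac{j_iq_{il}}{1+j_i(q_{il}-\kappa)} .
\end{equation}
For $\omega\ge\kappa$, define $\Psi_l(\omega)=m\Lambda(\omega)+\sum_{i\le l}\log(1+j_i(\omega-\kappa))$ and
\[
\Theta_l(\omega):=\frac{\omega-\gamma}m\Psi_l'(\omega)=\omega+\frac\gamma\omega-1-\gamma+\frac1m\sum_{i\le l}\frac{j_i(\omega-\gamma)}{1+j_i(\omega-\kappa)} .
\]
Each term of the last sum is nondecreasing, because $j_i(\kappa-\gamma)\le1$. Hence $\Theta_l'\ge1-\gamma/\kappa^2\ge\epsilon^2$. If $w_l\ge\kappa$, then \eqref{equ:HW} and \eqref{equ:trace} give $\Theta_l(w_l)=O(\nu)$. Consequently,
\begin{equation}\label{equ:root}
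\omega\ge\kappa\ \text{ and }\ \Theta_l(\omega)\ge-C\nu\quad\Longrightarrow\quad w_l\le\omega+C'\nu .
\end{equation}
Let $\omega_l$ minimize $\Psi_l$ on $[\kappa,\infty)$. Then $\Theta_l(\omega_l)\ge0$, so $w_l\le\omega_l+C\nu$. It follows that
\[
\log\frac{\det N_{[l]}}{\det N_{[l-1]}}\le\log(1+j_l(\omega_l-\kappa))+C\nu\le\Psi_l(\omega_l)-\Psi_{l-1}(\omega_{l-1})+C\nu .
\]
Since $\Psi_0(\omega_0)=0$ and $\Psi_k(\omega_k)\le\Psi_k(\kappa)=m\Lambda(\kappa)$, summation yields
\begin{equation}\label{equ:block}
\log\det N_{[k]}\le m\Lambda(\kappa)+Cm\nu .
\end{equation}
If $k<n$, the maximality of $k$ gives $\Theta_k(\kappa)\ge-C/m$. Then \eqref{equ:root} and \eqref{equ:HW} show that
\begin{equation}\label{equ:rest}
\sum_{i>k}j_i(q_{ik}-\kappa)\le Cm\nu .
\end{equation}
For $\kappa\ge1$ we take $k=0$. Then \eqref{equ:block} is trivial, and \eqref{equ:rest} follows from $\|g_i\|^2=1+O(\nu)$.

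\emph{Step 3: all nearby matrices.} Change the lower right block of $N$ so that the Schur complement of $N_{[k]}$ becomes the identity, and call the result $\tilde N$. Then $\tilde N\succ0$, $\|\tilde N^{-1}\|\le C$ and $\det\tilde N=\det N_{[k]}$. The lower right block of $\tilde N^{-1}$ is the identity, so $\tr(\tilde N^{-1}(N-\tilde N))$ is the sum in \eqref{equ:rest}. By the concavity of $\log\det$, every $M\in\R^{m\times n}$ satisfies
\begin{align}
\log\detp N(M)&\le\log\det\tilde N+\tr\big(\tilde N^{-1}(N(M)-\tilde N)\big)\nonumber\\
&\le m\Lambda(\kappa)+Cm\nu+C\big(\sqrt m\,\|M-G\|_F+\|M-G\|_F^2\big).\label{equ:near}
\end{align}
Let $\mathcal G$ be the closed set of those $G$ with $\|G\|\le K$ for which \eqref{equ:near} holds for all $M$. We have shown that it has probability at least $1/2$.

Now let $G$ be arbitrary, and let $d$ be its distance to $\mathcal G$. Every $M$ in the definition of $D_\kappa(J)$ is within distance $3K+3d$ of $\mathcal G$. By \eqref{equ:near} and (G1),
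\[
D_\kappa(J)\le e^{m\Lambda(\kappa)+Cm\nu}\,\E e^{C\sqrt m(1+d)+C(1+d)^2}\le e^{m\Lambda(\kappa)+Cm\nu}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume $\|[A,\,e/\sigma]\|\le K$, so that $\kappa(x)\le K$. Round $\kappa(x)$ up to a multiple $\kappa$ of $1/m$. There are at most $Cm$ possible values, and we fix one. The coordinates of $x$ satisfy $\rho=\kappa/\kappa(x)$, and hence
\begin{equation}\label{equ:window}
1\le\rho\le1+\frac1{\epsilon m},\qquad \frac\sigma2\le t\le m^L\sigma .
\end{equation}
Let $S$ consist of the pairs $(t,z)$ that satisfy \eqref{equ:window} and at least one of
\begin{align*}
&\text{(a)}\ \ |(\E\rho^2)^{1/2}-1|>\delta, &&\text{(b)}\ \ |\langle z,v\rangle-\E\langle\xi,v\rangle|>\delta t,\\
&\text{(c)}\ \ |\varphi(\bar x+v,\bar x+tz)-\E\varphi(X,Y)|>\delta t, &&\text{(d)}\ \ |\Delta|>\delta .
\end{align*}
The expectations here use the parameters $(\kappa,t)$. On $S$ we have $m\Lambda(\rho^2)\le C$. By Lemma \ref{lem:det}, the integrand in \eqref{equ:compare} is at most
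\[
\mathbf 1_S\exp\big(C\sqrt{m\log m}-m\Delta^2/8\big).
\]

Fix $t$. The functions $v/t$ and $\rho$ are $C$-Lipschitz in $z$. If (a) holds, then \eqref{equ:window} has probability at most $Ce^{-cm\delta^2}$ by (G1). If (a) fails, the functions $\|z\pm v/t\|$ are $C$-Lipschitz and have bounded second moments. By polarization and (G1), (b) then has probability at most $Ce^{-cm\delta^2}$. The same bound holds for (c). On (d), the factor $e^{-m\Delta^2/8}$ is at most $e^{-m\delta^2/8}$.

We integrate over $t$ and sum over $\kappa$. The failure probability is at most
\[
Cm^{L+2}\exp\big(C\sqrt{m\log m}-cm\delta^2\big)+e^{-2m}\le Ce^{-c'm\delta^2}.
\]
Outside this event, none of (a)--(d) holds for any local minimizer satisfying \eqref{equ:cond}. This gives \eqref{equ:approx} and \eqref{equ:law} for the parameters $(\kappa,t)$, with $3\delta$ in place of $\delta$.

It remains to undo the rounding. Let $X'$ correspond to $(\kappa(x),\tau(x))$. Both pairs of parameters have the product $\|r\|$, so the monotonicity of $\partial R+\gamma I$ gives
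\[
(\kappa(x)-\gamma)\|X-X'\|\le|\kappa-\kappa(x)|\,\|X-\bar x\| .
\]
Hence $X$, $Y$ and $y$ change by $O(\tau(x)/m)$ in mean square. Replacing $\delta$ by $\delta/4$ completes the proof.
\end{proof}

\subsection{On the residual ratio}
The ratio $\kappa(x)$ can be estimated from held-out measurements. Often it need not be checked at all.

\begin{corollary}\label{cor:width}
Let $\mathcal K\subset\R^n$ be deterministic, and put $T=\{(\bar x-x,\sigma)/\tau(x):x\in\mathcal K\}$. If
\[
w(T)+1\le(1-\sqrt\gamma-2\epsilon)\sqrt m,
\]
then the conclusion of Theorem \ref{thm:main} holds, with the same form of probability bound, for all local minimizers in $\mathcal K$ with $\tau(x)\le m^L\sigma$.
\end{corollary}

\begin{proof}
The values of $\kappa(x)$ on $\mathcal K$ are the norms $\|[A,\,e/\sigma]u\|$ with $u\in T$. Apply (G3).
\end{proof}

We give two examples. If $\mathcal K$ is the set of $k$-sparse vectors, then $T$ lies in $\binom nk$ subspaces of dimension $k+1$. Thus
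\begin{equation}\label{equ:sparsewidth}
w(T)\le\sqrt{k+1}+\sqrt{2\log\tbinom nk},
\end{equation}
and it suffices to count the nonzero entries of $x$.

If $\mathcal K=\{x:\|x\|_1\le\|\bar x\|_1\}$, then $w(T)^2\le m_{\rm BP}+1$. Here $m_{\rm BP}$ is the statistical dimension of the $\ell_1$ descent cone, which locates the phase transition of basis pursuit \cite{ALMT}. So any $\gamma$-weakly convex penalty with this side constraint is covered once $m$ exceeds $m_{\rm BP}/(1-\sqrt\gamma)^2$ by a fixed factor greater than one.

\begin{proposition}[sharpness]\label{prop:sharp}
Let $0<\gamma<\kappa_1<\sqrt\gamma$. Theorem \ref{thm:main} is false if $\sqrt\gamma+\epsilon$ is replaced by $\kappa_1$, even for global minimizers.
\end{proposition}

\begin{proof}
Choose $\kappa_0\in(\kappa_1,\sqrt\gamma)$, $n=\lfloor(1-\kappa_0)^2m\rfloor$ and $\bar x=0$. Let $R(x)=-\frac\gamma2\|x\|^2$ on the box $\|x\|_\infty\le a/\sqrt m$, and let $R=+\infty$ elsewhere. In this proof, constants may depend on $\gamma,\kappa_0,\kappa_1$, and the statements hold with probability tending to one.

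The least singular values of $A$ and of $[A,\,e/\sigma]$ tend to $\kappa_0$. The least right singular vector of $A$ is uniform on the sphere, so it is close to the box when $a$ is large. Its projection onto the box shows that $\min F\le-c$ for a large fixed $a$ and a small fixed $\sigma$. A global minimizer $x$ therefore satisfies $\|r\|^2\le\gamma\|x\|^2-2c$, while $\tau(x)\le C$. Hence
\[
\kappa_1\le\kappa(x)\le\sqrt\gamma-c .
\]

Let $P$ be the set of coordinates of $x$ that are strictly inside the box. The map $\eta_\kappa$ multiplies by $\kappa/(\kappa-\gamma)$ and projects onto the box. Thus $J=I_P/(\kappa-\gamma)$, where $I_P$ is the coordinate projection.

Suppose that the theorem held at $x$. Apply \eqref{equ:law} to finitely many functions $\frac1m\sum_if(\sqrt m\,y_i)$, with $f$ a Lipschitz approximation of an indicator. This shows that $|P|$ is within $o(m)$ of its expectation in the denoising problem. Then \eqref{equ:approx} and Stein's formula give
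\begin{equation}\label{equ:free}
|P|/m=\beta(\kappa)+o(1),\qquad \beta(\kappa):=(1-\kappa)(\kappa-\gamma)/\kappa,
\end{equation}
where $\kappa$ is $\kappa(x)$ rounded as in the proof of Theorem \ref{thm:main}.

Put $\omega=\gamma/\kappa$, so that $\omega\ge\sqrt\gamma+c$. By the definition of $N(M)$,
\[
D_\kappa(J)=\Big(\frac{\omega-\gamma}{\kappa-\gamma}\Big)^{|P|}D_\omega\Big(\frac{I_P}{\omega-\gamma}\Big).
\]
Apply Lemma \ref{lem:det} at $\omega$. On \eqref{equ:window} and \eqref{equ:free}, the integrand of \eqref{equ:compare} is at most $e^{mH+o(m)}$, where
\[
H=\beta(\kappa)\log\frac{\omega-\gamma}{\kappa-\gamma}+\Lambda(\omega)-\Lambda(\kappa)=\int_\kappa^\omega\frac{(u-\kappa)(u-\omega)}{u(u-\gamma)}\,du\le-c .
\]
So with probability tending to one, no local minimizer with $\kappa(x)$ in this range satisfies \eqref{equ:free}. This is a contradiction.
\end{proof}

\begin{remark}
For the springback operator \eqref{equ:thr}, the second equation of \eqref{equ:fixed} gives
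\[
\frac1m\E\|\nabla\eta_\kappa(Y)\|_F^2=\frac{\kappa(1-\kappa)}{\kappa-\gamma}.
\]
This is less than one exactly when $\kappa>\sqrt\gamma$. Thus, for the springback penalty, our threshold is the de Almeida--Thouless stability condition used in the physics literature \cite{SX}. For other penalties, that condition can be weaker than ours.
\end{remark}

\section{Springback-penalized model for a noisy sensing matrix}\label{sec:spb}

\subsection{The model and its algorithm}
We now suppose that the sensing matrix itself is inaccurate. We observe
\[
b=A\bar x+e\qquad\text{and}\qquad Z=A+W,
\]
where $\bar x\ne0$ is $s$-sparse. The rows of $A$ are independent $\mathcal N(0,\Sigma/m)$, the matrix $W/\sqrt\gamma$ is standard, and $e\sim\mathcal N(0,\sigma^2I/m)$ with $\sigma\ge0$. These three are independent. The level $\gamma>0$ is known, while $\Sigma$ is not. We normalize the data so that
\[
\mu I\preceq\Sigma\preceq(1-\gamma)I\qquad\text{for some }\mu>0 .
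\]

The noise $W$ adds $\frac\gamma2\|x\|^2$ to the expected loss. The springback penalty with $\alpha=\gamma/\lambda$ removes this term:
\begin{equation}\label{equ:spb}
F(x)=\tfrac12\|Zx-b\|^2+\lambda\mathcal R^{\rm SPB}_{\alpha}(x)=\tfrac12\|Zx-b\|^2+\lambda\|x\|_1-\tfrac\gamma2\|x\|^2 .
\end{equation}
The DCA \cite{TA} for this model is
\begin{equation}\label{equ:dca}
x^0=0,\qquad x^{k+1}\in\arg\min_x\big\{\tfrac12\|Zx-b\|^2+\lambda\|x\|_1-\gamma\langle x^k,x\rangle\big\}.
\end{equation}
Put $\ell=\log(en/s)$ and $\tau_0^2=\sigma^2+\gamma\|\bar x\|^2$. We assume
\begin{equation}\label{equ:param}
m\ge C_0\,s\ell,\qquad \lambda\ge C_0\,\tau_0\sqrt{\ell/m},
\end{equation}
where $C_0$ is large enough in terms of $\mu$. In this section, constants depend only on $\mu$, and on $L$ when it appears.

\subsection{Recovery guarantee in the whole space}

\begin{theorem}[a unique local minimizer]\label{thm:unique}
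Assume \eqref{equ:param}. With probability at least $1-4e^{-s\ell}$, the function \eqref{equ:spb} has exactly one local minimizer $\hat x$ in $\R^n$. It satisfies
\[
\|\hat x\|_0\le Cs,\qquad\|\hat x-\bar x\|\le C\lambda\sqrt s .
\]
The iterates \eqref{equ:dca} are uniquely defined, and $\|x^k-\hat x\|\le q^k\|\hat x\|$ with $q=\gamma/(\gamma+\mu/4)$.
\end{theorem}

\begin{proof}
Put $Q=Z^\T Z-\gamma I$, $r_0=e-W\bar x$ and $\zeta=Z^\T r_0+\gamma\bar x$. For a unit vector $d$, the variable $\langle\zeta,d\rangle$ is an average of $m$ independent centered variables with subexponential norm at most $C\tau_0$.

The unit ball of the norm $\|d\|+\|d\|_1/\sqrt s$ lies in the convex hull of the $s$-sparse unit vectors, so its width is at most $C\sqrt{s\ell}$. We apply (G3) to this ball, and Bernstein's inequality to a net of $s$-sparse unit vectors. With the stated probability, for all $d$,
\[
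\big|\|Zd\|-\|(\Sigma+\gamma I)^{1/2}d\|\big|\le\beta(\|d\|_1+\sqrt s\|d\|),\qquad
|\langle\zeta,d\rangle|\le\beta\tau_0(\|d\|_1+\sqrt s\|d\|),
\]
where $\beta=C\sqrt{\ell/m}$. By \eqref{equ:param}, the number $\varepsilon:=\max\{\beta\sqrt s,\beta\tau_0/\lambda\}$ is as small as we wish. Hence, for all $d$,
\begin{gather}
\sqrt{\gamma+\mu/2}\,\|d\|-\beta\|d\|_1\le\|Zd\|\le2\|d\|+\beta\|d\|_1,\label{equ:RE}\\
|\langle\zeta,d\rangle|\le\t\tfrac\lambda4(\|d\|_1+\sqrt s\|d\|).\label{equ:noise}
\end{gather}
The rest of the proof is deterministic. Steps 1 and 2 adapt the usual restricted eigenvalue arguments; compare \cite{TZ,LW15}. Step 3 is specific to the springback penalty.

\emph{Step 1: one iteration.} For $x'\in\R^n$, put $d'=x'-\bar x$ and $a=a(x'):=3\lambda\sqrt s+\gamma\|d'\|$. In the variable $d=x-\bar x$, the subproblem at $x'$ minimizes
\[
\tfrac12\|Zd\|^2+H(d),\qquad H(d):=\lambda(\|\bar x+d\|_1-\|\bar x\|_1)-\langle\zeta+\gamma d',d\rangle .
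\]
By sparsity and \eqref{equ:noise}, $H(d)\ge\frac34\lambda\|d\|_1-a\|d\|$. Any minimizer satisfies
\begin{equation}\label{equ:opt}
Z^\T Zd+\lambda g=\zeta+\gamma d'\qquad\text{for some }g\in\partial\|x\|_1 .
\end{equation}
Taking the inner product with $d$ gives
\begin{equation}\label{equ:basic}
\|Zd\|^2+\tfrac34\lambda\|d\|_1\le a\|d\| .
\end{equation}

Let $\mathcal B=\{x':a(x')\le c_1\lambda/\beta\}$, where $c_1>0$ is small in terms of $\mu$, and take $x'\in\mathcal B$. By \eqref{equ:RE}, the subproblem is coercive. By \eqref{equ:basic}, a minimizer has $\beta\|d\|_1\le\frac43c_1\|d\|$, and therefore $\|Zd\|^2\ge(\gamma+\mu/4)\|d\|^2$. Thus
\begin{equation}\label{equ:step}
\|d\|\le\frac a{\gamma+\mu/4},\qquad\|Zd\|\le Ca .
\end{equation}
The set $E=\{i:|g_i|=1\}$ contains the support of $x$. Taking the inner product of \eqref{equ:opt} with $g_E$ gives
\[
\lambda|E|\le\tfrac\lambda4|E|+a\sqrt{|E|}+Ca\big(2\sqrt{|E|}+\beta|E|\big).
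\]
Since $a\beta\le c_1\lambda$, we obtain $|E|\le Ca^2/\lambda^2\le Cc_1^2/\beta^2$. By \eqref{equ:RE}, every $u$ supported on the union of two such sets satisfies
\begin{equation}\label{equ:sparse}
\|Zu\|^2\ge(\gamma+\mu/4)\|u\|^2 .
\end{equation}

\emph{Step 2: contraction.} Let $x_1,x_2$ solve the subproblems at $x_1',x_2'\in\mathcal B$. By \eqref{equ:opt} and monotonicity,
\[
\|Z(x_1-x_2)\|^2\le\gamma\langle x_1'-x_2',x_1-x_2\rangle .
\]
By \eqref{equ:sparse}, the iteration map is single-valued and $q$-Lipschitz on $\mathcal B$. Moreover, \eqref{equ:step} gives $a(x)\le3\lambda\sqrt s+qa(x')$, and $\beta a(0)/\lambda\le4\varepsilon$. So for small $\varepsilon$, the ball $\mathcal B$ contains $0$ and is mapped into itself.

Hence the map has a unique fixed point $\hat x$ in $\mathcal B$, and the iterates converge to it as claimed. Since $a(\hat x)\le3\lambda\sqrt s/(1-q)$, the error and sparsity bounds follow. With $g$ and $E$ taken at $\hat x$,
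\[
F(\hat x+u)-F(\hat x)\ge\tfrac12u^\T Qu+\lambda\sum_{i\notin E}(1-|g_i|)|u_i| .
\]
By \eqref{equ:sparse}, $Q$ is positive definite on vectors supported in $E$. So the right-hand side is positive for small $u\ne0$, and $\hat x$ is a local minimizer.

\emph{Step 3: every local minimizer lies in $\mathcal B$.} Let $x=\bar x+d$ be any local minimizer. It is stationary, so \eqref{equ:opt} and \eqref{equ:basic} hold with $x'=x$. That is,
\begin{equation}\label{equ:stat}
Qd=\zeta-\lambda g,\qquad d^\T Qd+\tfrac34\lambda\|d\|_1\le3\lambda\sqrt s\|d\| .
\end{equation}
For $t>0$, the function $F(tx)$ is a polynomial of degree at most two, with quadratic coefficient $\frac12x^\T Qx$. Local minimality therefore forces $x^\T Qx\ge0$. By \eqref{equ:stat} and \eqref{equ:noise}, $|\bar x^\T Qd|\le\frac32\lambda\sqrt s\|\bar x\|$. Hence
\[
-d^\T Qd\le2\bar x^\T Qd+\bar x^\T Q\bar x\le C(\|\bar x\|^2+\lambda^2s),
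\]
and \eqref{equ:stat} yields
\begin{equation}\label{equ:l1}
\lambda\|d\|_1\le C\big(\|\bar x\|^2+\lambda^2s+\lambda\sqrt s\|d\|\big).
\end{equation}
Also by \eqref{equ:stat}, $\|Zd\|\le\sqrt\gamma\|d\|+(3\lambda\sqrt s\|d\|)^{1/2}$. Together with \eqref{equ:RE}, this gives $\|d\|\le C(\beta\|d\|_1+\lambda\sqrt s)$. Inserting \eqref{equ:l1} and using $\beta\sqrt s\le\varepsilon$, we get
\[
\|d\|\le C(\beta\|\bar x\|^2/\lambda+\lambda\sqrt s).
\]
Since $\gamma\|\bar x\|^2\le\tau_0^2$, it follows that $\beta a(x)/\lambda\le C(\varepsilon^2+\varepsilon)\le c_1$. So $x$ is a fixed point in $\mathcal B$, and $x=\hat x$.
\end{proof}

\subsection{On the exact error}
Let $\Sigma=(1-\gamma)I$ and $\mu=1-\gamma$. Then $Z$ is standard, and Gaussian conditioning gives $b=Z\theta+e'$, where $e'/\sigma_1$ is standard and independent of $Z$, and
\[
\theta=(1-\gamma)\bar x,\qquad\sigma_1^2=\sigma^2+\gamma(1-\gamma)\|\bar x\|^2 .
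\]
This is the setting of Section \ref{sec:general} with $(Z,\theta,\sigma_1)$ in place of $(A,\bar x,\sigma)$. In particular, $\tau(\bar x)=\tau_0$. Let $X=\eta_\kappa(\theta+\tau\xi)$, with $\eta_\kappa$ the springback operator \eqref{equ:thr}. The equations \eqref{equ:fixed} become
\begin{equation}\label{equ:spbfixed}
\tau^2=\sigma_1^2+\E\|X-\theta\|^2,\qquad(1-\kappa)(\kappa-\gamma)=\frac\kappa m\E\|X\|_0 .
\end{equation}
Put $\bar\tau=\frac\lambda4\sqrt{m/\ell}$ and $\mathcal D=\{(\kappa,\tau):|\kappa-1|\le\mu/8,\ \sigma_1\le\tau\le\bar\tau\}$.

\begin{theorem}[exact error]\label{thm:exact}
Assume \eqref{equ:param}, $\Sigma=(1-\gamma)I$, $n\le Lm$ and $\lambda\le L\tau_0$. Then \eqref{equ:spbfixed} has exactly one solution in $\mathcal D$. Let $X_*$ be the corresponding vector. For every $1$-Lipschitz $\varphi:\R^n\to\R$ and $C(\log m/m)^{1/4}\le\delta\le1$,
\[
|\varphi(\hat x)-\E\varphi(X_*)|\le C\delta(\tau_0+\lambda\sqrt s)
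\]
with probability at least $1-4e^{-s\ell}-Ce^{-cm\delta^2}$.
\end{theorem}

\begin{proof}
Put $\chi=\sqrt{2s/m}$. By \eqref{equ:param}, both $\chi$ and $(\tau_0+\lambda\sqrt s)/\bar\tau$ are as small as we wish. For all parameters in $\mathcal D$, the vector $X$ is supported on
\[
P=\operatorname{supp}\bar x\cup\{i:|\xi_i|>2\sqrt{\ell/m}\}.
\]
Gaussian tail bounds give $\E|P|\le2s$ and $\E\|\xi_P\|^2\le\chi^2$.

\emph{Existence.} For some $g\in\partial\|X\|_1$, we have
\[
(\kappa-\gamma)(X-\bar x)=\gamma(1-\kappa)\bar x+\kappa\tau\xi-\lambda g .
\]
We use this identity on $\operatorname{supp}\bar x$ and \eqref{equ:thr} elsewhere. This gives
\[
(\E\|X-\bar x\|^2)^{1/2}\le C(\tau_0+\lambda\sqrt s+\chi\bar\tau)\le\bar\tau/2 .
\]
Also, $0\le\E\langle\xi,X\rangle/\tau\le C\chi^2$ by Stein's formula. So the continuous map
\[
(\kappa,\tau)\mapsto\big(1-\E\langle\xi,X\rangle/\tau,\ (\sigma_1^2+\E\|X-\theta\|^2)^{1/2}\big)
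\]
sends $\mathcal D$ into itself. Brouwer's theorem gives a solution $(\kappa_*,\tau_*)$.

\emph{Stability.} Let $(\kappa,\tau)\in\mathcal D$ satisfy \eqref{equ:approx}. Put
\[
D=(\E\|X-X_*\|^2)^{1/2},\qquad p_1=|\kappa-\kappa_*|\tau_*,\qquad p_2=|\tau-\tau_*| .
\]
The monotonicity of $\partial\|\cdot\|_1$ gives
\[
(\kappa-\gamma)\|X-X_*\|\le|\kappa-\kappa_*|\,\|X_*-\theta\|+|\kappa\tau-\kappa_*\tau_*|\,\|\xi_P\| .
\]
This inequality and the two parts of \eqref{equ:approx} imply, respectively,
\[
\tfrac78\mu D\le(1+\chi)p_1+2\chi p_2,\qquad p_2\le D+\delta\tau,\qquad p_1\le\tfrac\mu8p_2+\chi D+\delta\tau .
\]
For small $\chi$, it follows that $D+p_1+p_2\le C\delta\tau$. The case $\delta=0$ proves uniqueness.

\emph{Conclusion.} By Theorem \ref{thm:unique}, $\hat x$ is $Cs$-sparse and
\[
\tau(\hat x)\le\tau_0+C\lambda\sqrt s\le\min\{\bar\tau,\,m^L\sigma_1\}
\]
for large $m$. By \eqref{equ:sparsewidth} and (G3), $|\kappa(\hat x)-1|\le\mu/8$ except with probability $Ce^{-cm}$. Since $\sqrt\gamma\le1-\mu/2$, Theorem \ref{thm:main} applies to $\hat x$. Now \eqref{equ:law} and the stability bound give the result.
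\end{proof}

Taking $\varphi(x)=\|x-\bar x\|$ determines the recovery error up to $o(\tau_0+\lambda\sqrt s)$ as $m\to\infty$ with $n/m$ and $s/m$ fixed.

\subsection{On the other penalties}
Call a penalty $R:\R^n\to\R$ \emph{monotone} if $R(tx)\le R(x)$ for all $x$ and $0\le t\le1$. The $\ell_1$, elastic net, $\ell_p$, transformed $\ell_1$, MCP and $\ell_{1-2}$ penalties are all monotone. The springback penalty is not.

\begin{proposition}\label{prop:monotone}
In the setting of this section, let $n\le Lm$ and $\sigma\le\|\bar x\|$. With probability at least $1-Ce^{-c\gamma^2m}$, the following holds for all monotone $R$. Every local minimizer $x$ of $\frac12\|Zx-b\|^2+R(x)$ satisfies $\|x-\bar x\|\ge c\gamma\|\bar x\|$.
\end{proposition}

\begin{proof}
With the stated probability, $\|Z\|\le C$, $\|r_0\|\le C\|\bar x\|$ and, by Bernstein's inequality, $\langle Z\bar x,r_0\rangle\le-\frac\gamma2\|\bar x\|^2$. Comparing $x$ with $tx$ as $t\uparrow1$ shows that $\langle Zx,b-Zx\rangle\ge0$. With $d=x-\bar x$, this gives
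\[
0\le\langle Z\bar x,r_0\rangle+\langle Zd,r_0-Z\bar x\rangle-\|Zd\|^2\le-\tfrac\gamma2\|\bar x\|^2+C\|d\|\|\bar x\|.\qedhere
\]
\end{proof}

Under the same assumptions, Theorem \ref{thm:unique} with the smallest allowed $\lambda$ gives an error of at most $C\|\bar x\|\sqrt{s\ell/m}$. Relative to $\|\bar x\|$, this tends to zero with $s\ell/m$.

The springback penalty and the MCP performed comparably in the experiments of \cite{AWY}, but their local minimizers differ. If $m<n$, then almost surely $Zx=b$ has solutions whose entries all lie in the flat part of the MCP. Each of them is a local minimizer of the MCP model, so Theorem \ref{thm:unique} has no analogue for that penalty.

\section{Conclusion}\label{sec:conclusion}
For Gaussian measurements of proportional size, weak convexity is enough to carry the exact convex theory over to local minimizers, under the condition \eqref{equ:cond}. The threshold $\sqrt\gamma$ in that condition is optimal. For the springback penalty with a noisy Gaussian matrix, under \eqref{equ:param}, the model has a single local minimizer and the DCA computes it.

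We have not determined the best constant $C_0$ in \eqref{equ:param}. We have also not described the local minimizers whose residual ratio is below $\sqrt\gamma$. Proposition \ref{prop:sharp} shows that they require different formulas.

\end{document}
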